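# Limits of Combining Marginal Moments Information for Bounding Central Moments of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

For even $m$, the $m$-th central moment of the individual causal effect (ICE) can be bounded from the $m$-th central moments of the two potential outcomes. This paper asks how far higher moments can tighten that bound when the outcome range is unrestricted. For every even $r$, we construct a population in which the next $r$ moments almost identify the target, whereas any $r-1$ higher moments, of whatever orders, leave the bound almost unchanged. For the variance of ICE we prove a universality theorem. On top of a suitable common set of moments, the widths of the sharp bounds from the $2^r$ subsets of $r$ further moments can approximate any monotone pattern. A common set of size exponential in $r$ is necessary and sufficient to realize all generic patterns exactly. Finally, we find the best possible limit, in terms of the two kurtoses, on how far any marginal information can move each endpoint of the variance bound.

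## 1 Introduction

The central moments $\overline\mu^{(m)}$ of the ICE $Y_1-Y_0$ measure how much a treatment effect varies between individuals. When the marginal distributions of the potential outcomes (POs) are known, the sharp bounds for even $m$ come from the comonotonic and countercomonotonic couplings [Cambanis et al., 1976; Heckman et al., 1997; Aronow et al., 2014; Kawakami and Tian, 2026].

Hashimoto et al. [2026] studied the case where only marginal central moments $(\overline\sigma_1^{(k)},\overline\sigma_0^{(k)})$ are reported. They derived sharp bounds from a single order $k$, and handled several orders mainly by intersection. Their examples, with orders up to four, show that intersection can lose sharpness. They left open the sharp bounds from multiple orders and the general setting $k>m$.

A natural next step is to solve the problem for pairs or triples of orders, intersect the results, and tabulate which combinations matter. We show that no such program can succeed in general. Our contributions, summarized in Table 1, are as follows:

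- For even $m$ and orders above $m$, intersecting sharp bounds from groups of any fixed size can gain almost nothing in a population whose moments almost identify $\overline\mu^{(m)}$.
- For $m=2$ and a suitable choice of orders, we characterize, up to closure, how the width of the sharp bound can depend on which moments are reported. The only constraint is that more moments never widen it.
- For $m=2$ and finite kurtoses, we give an explicit interval that no marginal information can exclude. This also yields the sharp bound from variances and kurtoses under comonotonicity.

**Table 1:** Summary of the theorems. Moments of order $m$ are always available.

| Thm. | Target $m$ | Further information | Conclusion |
|---|---|---|---|
| 1 (1) | Even | Orders $m+1,\dots,m+r$ ($r$ even) | Almost identified, in one population |
| 1 (2) | Even | Any $r-1$ orders above $m$ | Almost no gain, in the same population |
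| 2 | 2 | A common set and any subset of $r$ orders | Every generic monotone pattern of widths occurs |
| 3 | 2 | Full marginals with finite kurtoses | Sharp limit on the gain at each endpoint |

Theorem 1 resembles threshold secret sharing [Shamir, 1979]. Theorem 2 resembles the realization of arbitrary access structures [Ito et al., 1987] and of arbitrary orderings of feature subsets [Cover and Van Campenhout, 1977]. Those constructions design the shares or features freely, whereas ours must be power moments of scalar outcomes.

Our tools are classical: moment duality [Isii, 1962], zero counting for polynomials with gaps [Karlin and Studden, 1966; di Dio, 2023], and orthogonal polynomials [Akhiezer, 1965]. Small masses at distant points also appear in the sharpness proofs of Hashimoto et al. [2026]. To our knowledge, the three theorems are new.

## 2 Motivating Example

Let $Y_0=\pm1$ with equal probabilities. Let $Y_1=10$ with probability $1/101$, and $Y_1=-1/10$ otherwise. Both variances are one, which gives $0\le\overline\mu^{(2)}\le4$. This bound stays sharp if we add only the skewnesses or only the kurtoses [Hashimoto et al., 2026, Theorem 7].

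Together, however, these moments force $Y_0^2=1$ and $(Y_1-10)(Y_1+1/10)=0$. They therefore determine both marginals, and the sharp bound becomes $[1.8,\,2.2]$. Two useless summaries have jointly removed 90% of the interval. We ask whether such cooperation is confined to small groups of moments, and whether it follows any rule.

## 3 Notation and Background

We write
$$\overline\sigma_x^{(k)}=\mathbb E[(Y_x-\mathbb E[Y_x])^k],\qquad \overline\mu^{(m)}=\mathbb E[(Y_1-Y_0-\mathbb E[Y_1-Y_0])^m].$$
A *population* is a joint distribution of $(Y_1,Y_0)$. Every population is induced by a structural causal model [Hashimoto et al., 2026, Lemma 2]. Throughout, $m\ge2$ is even and $s_x=(\overline\sigma_x^{(m)})^{1/m}>0$.

**Definition 1 (Sharp bound).** Fix a population and a finite set $S$ of integers greater than $m$. Another population is *compatible* if it has the same $(\overline\sigma_1^{(k)},\overline\sigma_0^{(k)})$ for all $k\in\{m\}\cup S$. We denote by $I_m(S)$ the smallest closed interval that contains $\overline\mu^{(m)}$ for every compatible population.

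Moments are known exactly, and the support of a compatible population is unrestricted. Theorem 16 of Hashimoto et al. [2026] states that
$$I_m(\emptyset)=[(s_1-s_0)^m,\ (s_1+s_0)^m].\tag{1}$$

The POs are *comonotonic* if they are nondecreasing functions of one uniform random variable. Among all couplings of two marginals with finite variances, the comonotonic one minimizes $\overline\mu^{(2)}$ [Cambanis et al., 1976].

## 4 Bounding Even Central Moments of ICE from Few Higher Moments

We first show that arbitrarily large groups of moments can be informative only as a whole. All proofs are in the Appendix.

**Theorem 1.** *Let $m,r\ge2$ be even, and let $s_1,s_0,\varepsilon>0$. There is a population with finite support and $\overline\sigma_x^{(m)}=s_x^m$ for which both of the following hold.*

*(1). $I_m(\{m+1,\dots,m+r\})\subset[s_1^m+s_0^m-\varepsilon,\ s_1^m+s_0^m+\varepsilon]$.*

*(2). For every set $S$ of fewer than $r$ integers greater than $m$,*
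$$I_m(S)\supset[(s_1-s_0)^m+\varepsilon,\ (s_1+s_0)^m-\varepsilon].$$

Part (2) holds for infinitely many sets $S$ at once. The orders may be arbitrarily high, and they may be chosen with full knowledge of the population.

**Corollary 1.** *In this population, intersect any family of valid interval bounds, each using order $m$ and fewer than $r$ higher orders. The result contains the interval (1) with $\varepsilon$ removed from each end, although the sharp bound from orders $m,\dots,m+r$ has width at most $2\varepsilon$.*

For example, there is a population whose first twelve marginal moments almost identify the variance of ICE. Yet its variances and any nine further orders give essentially the bound from the variances alone.

**Remark.** In the construction, $\overline\sigma_1^{(m)}$ comes almost entirely from rare units, while $Y_0$ takes two equally likely values. This forces the cross moments of the centered POs to be small. A group of still rarer units dominates the higher moments and masks this fact. Cancelling the mask takes $r$ moments.

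## 5 Bounding the Variance of ICE from Subsets of Moments

We next ask which patterns of informative subsets can occur. Since $I_2(\emptyset)$ has width $4s_1s_0$, we call the width of $I_2(S)$ divided by $4s_1s_0$ its *relative width*.

Call a function $f$ from the subsets of $\{1,\dots,r\}$ to $(0,1)$ *admissible* if its $2^r$ values are distinct and $f(A)>f(A')$ whenever $A\subsetneq A'$.

**Theorem 2.** *Let $r\ge1$.*

*(1). There are a set $B$ and distinct orders $k_1,\dots,k_r\notin B$, all within $\{3,\dots,K\}$ for some $K=O(16^r)$, with the following property. For all $s_1,s_0>0$ and every admissible $f$, there is a population with finite support and variances $s_1^2,s_0^2$ such that, for every $A\subset\{1,\dots,r\}$,*
$$I_2(B\cup\{k_i:i\in A\})=\big[s_1^2+s_0^2-2f(A)s_1s_0,\ \ s_1^2+s_0^2+2f(A)s_1s_0\big].$$

*(2). Every choice of $B,k_1,\dots,k_r$ with this property has $|B|\ge2^{r-1}-r$.*

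The orders depend only on $r$, and the equalities are exact. Admissible functions are dense among the nonincreasing functions with values in $[0,1]$: mix such a function with a small, generic multiple of an admissible one. We therefore obtain a complete characterization.

**Corollary 2.** *For these orders, a function of $A$ is a limit of relative widths of $I_2(B\cup\{k_i:i\in A\})$ if and only if it is nonincreasing and takes values in $[0,1]$.*

In particular, choose any family of subsets that is closed under taking supersets. In some population, the subsets in that family almost identify the variance of ICE, and all other subsets leave the bound (1) almost unchanged. The value of a moment thus obeys no general law of diminishing returns, and a lower order need not be more useful than a higher one.

## 6 Bounding the Variance of ICE under Finite Kurtosis

The collapse of the variance bound in Theorem 1 requires a large kurtosis. The next theorem quantifies this. For the kurtosis $\kappa_x=\overline\sigma_x^{(4)}/s_x^4$, where $s_x^2$ is the variance, put
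$$a_x=\frac{\sqrt{\kappa_x+3}-\sqrt{\kappa_x-1}}{2}\in(0,1].$$

**Theorem 3.** *Assume the POs have positive variances and finite kurtoses.*

*(1). The sharp bound for $\overline\mu^{(2)}$ given the full marginal distributions contains*
$$\big[s_1^2+s_0^2-2a_1a_0s_1s_0,\ \ s_1^2+s_0^2+2a_1a_0s_1s_0\big].$$
*For any variances and kurtoses, neither endpoint of this interval can be moved outward.*

*(2). If the POs are comonotonic, then*
$$(s_1-s_0)^2\le\overline\mu^{(2)}\le s_1^2+s_0^2-2a_1a_0s_1s_0 .$$
*This bound is sharp when comonotonicity, the variances and the kurtoses are the only information.*

Hashimoto et al. [2026] showed that kurtoses alone do not tighten the variance bound, and that variances do not identify $\overline\mu^{(2)}$ under a monotone structural model. Part (2) gives the exact range when kurtoses and monotonicity are combined.

## 7 Case Study

Table 3 of Hashimoto et al. [2026] summarizes an exercise trial with $s_1=5.262$, $s_0=4.573$, $\kappa_1=3.273$ and $\kappa_0=3.652$. They report the bound $[0.475,\,96.727]$ for the variance of ICE.

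We treat these summaries as population values, so that $a_1a_0\approx0.2369$. By Theorem 3, even the full marginal distributions could not exclude any value in $[37.20,\,60.00]$. If the POs are comonotonic, the upper bound falls from $96.727$ to about $37.20$.

## 8 Conclusion

Sharp bounds from several marginal moments cannot in general be assembled, even approximately, from bounds on small groups of moments. For the variance of ICE and suitable orders, the dependence of the width on the reported subset is restricted only by monotonicity.

Theorems 1 and 2 are worst-case results. They use rare, very large outcomes and do not describe typical trials. For $m>2$, Theorem 1 does not cover the use of orders below $m$. The best exponential rate in Theorem 2 remains open.

# Appendix

## A Construction of the Populations

Theorems 1 and 2 use populations $(Y_1,Y_0)=(s_1W,s_0\xi)$. Here $\xi=\pm1$ is a fair sign, and $W$ is independent of $\xi$ with the distribution $\nu_t$ defined below. We write the centered POs of a compatible population as $(s_1W',s_0\xi')$.

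If $m+2\in S$, then $\mathbb E[\xi'^m]=\mathbb E[\xi'^{m+2}]=1$. Equality in Jensen's inequality then shows that $\xi'$ is also a fair sign.

Fix $\eta\in(0,1)$, a probability measure $\lambda$ with finite support in $\mathbb R\setminus\{0\}$, and a finite set $Z\subset\mathbb R\setminus\{0\}$. For large $t$, the distribution $\nu_t$ has three groups of atoms:

- *Middle atoms:* mass $(1-\eta)\lambda(\{y\})(ty)^{-m}$ at $ty$, for each atom $y$ of $\lambda$.
- *Mask atoms:* mass $t^{-1/2}(t^2z)^{-m}$ at $t^2z$, for each $z\in Z$.
- *Inner atoms:* masses at $-1,0,1$, chosen so that $\nu_t$ has total mass one, mean zero and $m$-th moment one.

The first two groups contribute $o(1)$ to the mass and the mean, and $1-\eta+o(1)$ to the $m$-th moment. Hence the inner masses tend to $\eta/2,\ 1-\eta,\ \eta/2$, and $\nu_t$ is a probability distribution for large $t$.

Let $\mathcal P_S$ be the span of the monomials $x^k$ with $k\in\{0,1,m\}\cup S$.

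## B Proofs

### B.1 Lemmas

The first three lemmas are versions of classical facts. Lemma 4 is the main construction.

**Lemma 1.** *Let $\nu$ be a finitely supported distribution such that no nonzero element of $\mathcal P_S$ vanishes on its support. Let $\phi(x,\xi)$ be a polynomial of degree at most $m$. Let $\Phi$ be the supremum of $\mathbb E[\phi(W',\xi')]$ over pairs in which $\xi'$ is a fair sign and $\mathbb E[W'^k]=\int x^kd\nu$ for $k\in\{1,m\}\cup S$. Then there are $P\in\mathcal P_S$ and $b\in\mathbb R$ with*
$$P(x)+b\xi\ge\phi(x,\xi)\quad(x\in\mathbb R,\ \xi=\pm1),\qquad\int P\,d\nu=\Phi .$$
*Moreover, $\Phi$ is continuous in the moments at such a $\nu$.*

*Proof.* For a positive measure on $\mathbb R\times\{\pm1\}$, form the vector of integrals of $\xi$ and of $x^k$, $k\in\{0,1,m\}\cup S$. These vectors form a convex cone. The supremum of the integral of $\phi$, given the vector, is concave and positively homogeneous. It is finite because $|\phi|\le C(1+x^m)$ for some $C$.

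The listed functions are linearly independent on $\operatorname{supp}\nu\times\{\pm1\}$. Reweighting these points shows that our vector is interior to the cone. The concave function is therefore continuous there, and it has a linear majorant that is exact there. Evaluating this majorant at point masses gives $P$ and $b$. ∎

**Lemma 2.** *Let $\theta>1$, and let $P=\sum_kp_kx^k$ have at most $N$ nonzero terms. For all $a>0$ and all $k$,*
$$|p_k|a^k\le\Big(\frac{2\theta}{\theta-1}\Big)^{N-1}\max_{0\le j<N}|P(a\theta^j)|.$$

*Proof.* Suppose $p_k\neq0$. Put $L(u)=\prod_l(u-\theta^l)/(\theta^k-\theta^l)=\sum_jL_ju^j$, where $l$ runs over the other exponents of $P$. Then
$$\sum_jL_jP(a\theta^j)=\sum_lp_la^lL(\theta^l)=p_ka^k.$$
Also $\sum_j|L_j|=\prod_l(1+\theta^l)/|\theta^k-\theta^l|$, and each factor is at most $2\theta/(\theta-1)$. ∎

For the next two lemmas we take $m=2$ and fix the orders of Theorem 2. Put
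$$M=2^r,\quad D=4M+4,\quad d=(4M+1)D,\quad J=(r+d+1)(d+2),\quad K=2J+d,$$
$$k_i=(i+1)(d+2)-1\qquad(1\le i\le r+d).$$
The numbers $D,d,J$ are even, each $k_i$ is odd, and $K=O(16^r)$. Let $B$ be $\{3,\dots,K\}$ with two kinds of orders removed: the odd numbers below $d$, and $k_1,\dots,k_{r+d}$.

Given an admissible $f$, list the subsets of $\{1,\dots,r\}$ so that $f(A_1)>\dots>f(A_M)$. Then $A_{j'}\not\subset A_j$ whenever $j'>j$. Put $S_j=B\cup\{k_i:i\in A_j\}$.

**Lemma 3.** *Let $1=c_0>c_1>\dots>c_M>0$. There are a probability measure $\lambda$ with $2K$ atoms, none at zero, and even polynomials $\rho_j$ of degree at most $2j$, such that for $1\le j\le M$:*

*(i) $\rho_j(0)=1$ and $\int\rho_j^2\,d\lambda=c_j$;*

*(ii) $\int F\,d\lambda\ge c_jF(0)$ for every polynomial $F\ge0$ of degree at most $4j$.*

*The atoms, their weights and the $\rho_j$ depend continuously on $(c_1,\dots,c_M)$.*

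*Proof.* Take a symmetric tridiagonal matrix of size $2K$ with zero diagonal and off-diagonal entries $\beta_1,\dots,\beta_{2K-1}>0$. Let $\lambda$ be its spectral measure at the first basis vector. This measure has $2K$ atoms, which depend continuously on $\beta$ together with their weights. Its orthonormal polynomials satisfy $x\pi_l=\beta_{l+1}\pi_{l+1}+\beta_l\pi_{l-1}$, with $\pi_0=1$ and $\pi_{-1}=0$ [Akhiezer, 1965]. The determinant is $\pm(\beta_1\beta_3\cdots\beta_{2K-1})^2\ne0$, so zero is not an atom.

The polynomial $\pi_l$ has the parity of $l$, and $\pi_{2l}(0)=-\beta_{2l-1}\pi_{2l-2}(0)/\beta_{2l}$. Set all entries other than $\beta_1,\beta_3,\dots,\beta_{2M-1}$ equal to one. Choose those successively so that $\pi_{2l}(0)^2=1/c_l-1/c_{l-1}$ for $1\le l\le M$. Then $\sum_{l\le2j}\pi_l(0)^2=1/c_j$.

The polynomial $\rho_j=c_j\sum_{l\le2j}\pi_l(0)\pi_l$ satisfies (i). The Cauchy–Schwarz inequality gives $\int p^2d\lambda\ge c_jp(0)^2$ whenever $\deg p\le2j$. A nonnegative polynomial is a sum of two squares, so (ii) follows. ∎

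**Lemma 4.** *There is a finite set $Z\subset\mathbb R\setminus\{0\}$ such that, for each $1\le j\le M$:*

*(i) Every nonzero polynomial $F\ge0$ that vanishes on $Z$ and has all its exponents in $S_j$ has a nonzero term of degree at most $4j+2$.*

*(ii) Let $\rho^t$ be even polynomials of degree at most $2j$ that converge to $\rho$ as $t\to\infty$. Then there are polynomials $H_t\ge0$ vanishing on $t^2Z$ such that $x^2H_t\in\mathcal P_{S_j}$ and $H_t(ty)\to\rho(y)^2$ locally uniformly in $y$.*

*Proof.* We encode the subsets in linear functionals, and then realize those functionals as coefficients.

*The functionals.* Let $\mathcal E$ be the space of even polynomials of degree at most $d$. Choose distinct positive integers $z_{j,l}$ for $1\le j\le M$ and $1\le l\le D$. Put
$$g=\prod_{j,l}(1-x^2/z_{j,l}^2)^2,\qquad g_{j,l}=g\big/(1-x^2/z_{j,l}^2)^2 .$$
For a tuple $\mathbf h=(h_1,\dots,h_M)$ of even polynomials with $\deg h_j\le4j+2<D$, define
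$$q_{\mathbf h}=g\sum_jh_j+x^D\sum_{j,l}h_j(l)\,g_{j,l}\ \in\mathcal E .$$
The value $q_{\mathbf h}(z_{j,l})$ is a positive multiple of $h_j(l)$.

For $1\le i\le r$, define a linear functional on $\mathcal E$ by
$$\Lambda_i(q)=\sum_{j:\,i\in A_j}\ \sum_{l=1}^Dq(z_{j,l}).$$
Since $\dim\mathcal E\le d$, we can choose further functionals $\Lambda_{r+1},\dots,\Lambda_{r+d}$ whose common kernel is the subspace of all $q_{\mathbf h}$.

*The set $Z$.* Put
$$\gamma(x)=\sum_{i=1}^{r+d}\ \sum_{n=0,2,\dots,d}\Lambda_i(x^n)\,x^{k_i-n}.$$
The exponents here are distinct odd numbers between $d+3$ and $J-1$. For $q\in\mathcal E$, the coefficient of $x^{k_i}$ in $\gamma q$ is therefore $\Lambda_i(q)$.

Let $\omega_0=\prod_{n=1}^{J/2}(1-x^2/n^2)$. Let $\omega_1$ be the Taylor polynomial of order $J-1$ of $\gamma/(2\omega_0)$ at zero, which is odd. Fix $\tau>0$ so small that $\omega=\omega_0+\tau\omega_1$ still has $J$ simple real roots. Let $Z$ be the set of these roots, and note that $\omega(0)=1$.

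The odd part of $\omega^2$ is $2\tau\omega_0\omega_1$, which equals $\tau\gamma$ modulo $x^J$. Consequently, for every $q\in\mathcal E$,
$$\omega^2q\ \text{ has no odd term of degree below } d,\ \text{ and its coefficient of } x^{k_i}\text{ is }\tau\Lambda_i(q).\tag{2}$$

*Part (i).* Real roots of $F\ge0$ have even multiplicity, so $F=\omega^2q$ with $q\ge0$ and $\deg q\le K-2J=d$. Neither $F$ nor $\omega^2$ has an odd term of degree at most $d$. Dividing power series shows that $q\in\mathcal E$.

By (2), $\Lambda_i(q)=0$ for every $i\in\{1,\dots,r+d\}\setminus A_j$. In particular $q=q_{\mathbf h}$ for some $\mathbf h$. Since $q\ge0$, all the values $h_{j'}(l)$ are nonnegative.

For $j'>j$, pick $i\in A_{j'}\setminus A_j$. Then $\Lambda_i(q)=0$ forces $h_{j'}(l)=0$ for $l=1,\dots,D$, so $h_{j'}=0$. Hence $h=\sum_{j'}h_{j'}$ has degree at most $4j+2$.

If $h=0$, nonnegativity would force every $h_{j'}(l)=0$, and so $F=0$. Thus $h\neq0$. Since $F\equiv\omega^2gh$ modulo $x^D$ and $\omega(0)=g(0)=1$, the lowest term of $F$ is that of $h$.

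*Part (ii).* Take $h_j(x)=x^2\rho^t(tx)^2$, and set the other components of $\mathbf h$ to zero. Then $F_t=\omega^2q_{\mathbf h}$ is nonnegative, is divisible by $x^2$, and vanishes on $Z$. It lies in $\mathcal P_{S_j}$ by (2).

Define $H_t$ by $x^2H_t(x)=t^4F_t(x/t^2)$. Then
$$H_t(ty)=\omega(y/t)^2\Big[g(y/t)\rho^t(y)^2+(y/t)^{D-2}\sum_{l=1}^Dl^2\rho^t(tl)^2g_{j,l}(y/t)\Big].$$
For bounded $y$, the second term in the bracket is $O(t^{4j-D+2})=O(t^{-2})$. ∎

### B.2 Proof of Theorem 1

Choose $\alpha\in(0,1)$ with $6\alpha(s_1+s_0)^m\le\varepsilon$. Put $\eta=\alpha^{m+1}$, $N=r+2$ and $n=r/2-1$. Define $\theta>1$ by $\theta^N=1+\sqrt\eta$, so that $\theta^N<2$.

In Appendix A, let $\lambda$ be uniform on $\{1,\theta,\dots,\theta^{N-1}\}$ and let $Z=\{3^i:1\le i\le n\}$. We show that both claims hold for all large $t$.

**(1).** The polynomial
$$h(x)=(1-x/t)^2\prod_{z\in Z}\big(1-x/(t^2z)\big)^2$$
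has degree $r$. It vanishes at the mask atoms, is at most $\eta$ at the middle atoms, and tends to one locally uniformly. For large $t$ we therefore have $\int x^mh\,d\nu_t\le2\eta$, and $h\ge1/2$ on $[-1/\alpha,1/\alpha]$.

For $1\le j<m$ and all real $x$,
$$|x|^j\le\alpha+\alpha x^m+2\alpha^{-m}x^mh(x).$$
The three terms cover $|x|\le\alpha$, $|x|\ge1/\alpha$ and the remaining range, respectively.

The available moments determine the expectation of the right side. Hence $\mathbb E|W'|^j\le2\alpha+4\alpha^{-m}\eta=6\alpha$ in every compatible population. Since $|\xi'|=1$, the binomial theorem gives
$$|\overline\mu^{(m)}-s_1^m-s_0^m|\le6\alpha(s_1+s_0)^m\le\varepsilon .$$

**(2).** Let $\phi=\pm(s_1x-s_0\xi)^m$. Put $v=(s_1+s_0)^m$ for the plus sign and $v=-(s_1-s_0)^m$ for the minus sign. Every pair allowed in Lemma 1 gives a compatible population. So if the claim fails for arbitrarily large $t$, there are a sign, a sequence $t\to\infty$ and sets $S_t$ with $|S_t|<r$ for which $\Phi<v-\varepsilon$. All constants below are independent of $t$ and $S_t$.

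*Reduction to a polynomial.* An element of $\mathcal P_{S_t}$ has at most $N$ terms. By Lemma 2, it cannot vanish at all middle atoms unless it is zero. Lemma 1 thus supplies $P$ and $b$.

Average the inequality of Lemma 1 over the points $\pm(1,-1)$ for the plus sign, or over $\pm(1,1)$ for the minus sign. This gives $(P(1)+P(-1))/2\ge v$. Averaging over $\xi$ with $x$ fixed gives $P(x)\ge-C(1+x^m)$ for a constant $C$. After adding $C(1+x^m)$ to $P$, we have
$$P\ge0,\qquad\int P\,d\nu_t=O(1),\qquad\int P\,d\nu_t\le\frac{P(1)+P(-1)}2-\varepsilon.\tag{3}$$
Write $P=Q+x^mG$, where $Q=p_0+p_1x+p_mx^m$ and $G=\sum_{k\in S_t}p_kx^{k-m}$.

*Bounds on the coefficients.* By (3), $P(x)=O(1/\nu_t(\{x\}))$ at every atom $x$. Thus $P=O(t^m)$ at the middle atoms, and Lemma 2 gives $p_k=O(t^{m-k})$ uniformly in $k$. In particular, $G(\pm1)=O(1/t)$.

Since $P$ is bounded at $-1,0,1$, so is $Q$, and hence $p_0,p_1,p_m=O(1)$. It follows that
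$$G\ge-O(1)\ \text{ on }[1,\infty),\qquad G=O(\sqrt t)\ \text{ at the mask atoms}.\tag{4}$$

*A negative value of $G$.* We have $\int Q\,d\nu_t=p_0+p_m=(P(1)+P(-1))/2+o(1)$. By (3), $\int x^mG\,d\nu_t\le-\varepsilon+o(1)$.

The inner atoms contribute $o(1)$ to this integral. By (4), the mask atoms contribute at least $-O(t^{-1/2})$. Since $x^m\nu_t(dx)$ is a probability measure, some middle atom $x_0\in[t,2t]$ has $G(x_0)\le-\varepsilon/2$.

*Counting oscillations.* Some $k\in S_t$ satisfies $|p_k|x_0^{k-m}\ge\varepsilon/(2r)$. As $k-m\ge1$, we get $|p_k|a^{k-m}\ge\varepsilon t/(4r)$ for every $a\ge t^2$.

Apply Lemma 2 to $G$. There is a constant $\delta>0$ such that every interval $[a,2a]$ with $a\ge t^2$ contains a point where $|G|\ge\delta t$. By (4), $G\ge\delta t$ at that point once $t$ is large.

Put $b_i=3^it^2$, and choose such a point $y_i\in[b_i,2b_i]$ for $0\le i\le n$. For $i\geq 1$ and large $t$, (4) gives $G(b_i)<\delta t$. Since $G(0)=0$, the values of $G$ alternately fall and rise along
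$$0<x_0<y_0<b_1<y_1<\dots<b_n<y_n .$$
There are $2n+2$ steps, so $G'$ has at least $2n+1=r-1$ positive zeros. But $G'$ is a nonzero polynomial with at most $r-1$ terms. By Descartes' rule of signs it has at most $r-2$ positive zeros, a contradiction. ∎

### B.3 Proof of Theorem 2

**(1).** Put $\mathbf f=(f(A_1),\dots,f(A_M))$. Choose a closed cube $\mathcal U$ with center $\mathbf f$ and half side $\delta>0$ inside the open set $\{1>u_1>\dots>u_M>0\}$. Choose $\eta>0$ with $\eta<u_M^2$ throughout $\mathcal U$.

For $u\in\mathcal U$, take $\lambda$ and $\rho_j$ from Lemma 3 with
$$c_j=\frac{u_j^2-\eta}{1-\eta},$$
and take $Z$ from Lemma 4. By compactness, the distribution $\nu_t$ of Appendix A is defined for all $u\in\mathcal U$ once $t$ is large.

Let $\Psi_j(t,u)$ be the supremum in Lemma 1 for $\phi=x\xi$ and $S=S_j$. The lemma applies because $\nu_t$ has more than $K$ atoms. Since $4\in S_j$, the variable $\xi'$ is a fair sign in every compatible population, and it can be replaced by $-\xi'$. The endpoints of $I_2(S_j)$ are therefore
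$$s_1^2+s_0^2\pm2s_1s_0\Psi_j(t,u).$$

We claim that $\Psi_j(t,u^t)\to u_j$ along any sequence with $t\to\infty$ and $u^t\to u$.

*Upper limit.* Apply Lemma 4(ii) to the polynomials $\rho_j$ belonging to $u^t$. Then $H_t\to1$ locally uniformly, and
$$\int x^2H_t\,d\nu_t\to\eta+(1-\eta)c_j=u_j^2 .$$
For every compatible $W'$ and every $R>0$, splitting at $|W'|=R$ gives
$$\mathbb E[W'\xi']\le\mathbb E|W'|\le\Big(\frac{\int x^2H_t\,d\nu_t}{\min_{[-R,R]}H_t}\Big)^{1/2}+\frac1R .$$
Letting $t\to\infty$ and then $R\to\infty$ gives $\limsup\Psi_j\le u_j$.

*Lower limit.* Pass to a subsequence realizing the lower limit. Lemma 1 gives $P_t=\sum_kp_kx^k\in\mathcal P_{S_j}$ and $b_t$ such that
$$P_t(x)\ge|x-b_t|\ \text{ for all }x,\qquad\int P_t\,d\nu_t=\Psi_j\le1 .$$
Thus $P_t=O(t^2)$ at the $2K$ middle atoms. Since $\deg P_t\le K$, interpolation gives $p_k=O(t^{2-k})$. The inner atoms then give $p_0,p_1,p_2=O(1)$, as in Section B.2.

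Along a further subsequence, coefficientwise,
$$P_t(x)\to Q(x)=\bar p_0+\bar p_1x+\bar p_2x^2,\qquad t^{-2}P_t(ty)\to y^2F(y),$$
where $F\ge0$ is a polynomial with $F(0)=\bar p_2$.

Suppose that $\deg F>4j$, and consider the polynomial $P_t(t^2y)$.

- One of its coefficients has absolute value at least a positive constant times $t^{4j+5}$.
- Its coefficients of degree at most $4j+2$ are $O(t^{4j+4})$.
- Its values on $Z$ are $O(t^{9/2})$, because of the mask atoms.

Divide by the largest absolute coefficient and pass to a convergent subsequence. The limit is nonzero and nonnegative, and it vanishes on $Z$. All its exponents lie in $S_j$ and exceed $4j+2$. This contradicts Lemma 4(i), so $\deg F\le4j$.

Now drop the nonnegative contribution of the mask atoms and use Lemma 3(ii):
$$\liminf\Psi_j\ \ge\ \bar p_0+\eta\bar p_2+(1-\eta)\int F\,d\lambda\ \ge\ \bar p_0+u_j^2\bar p_2\ =\ \frac{Q(u_j)+Q(-u_j)}2\ \ge\ u_j .$$
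The last step holds because $P_t(u_j)+P_t(-u_j)\ge|u_j-b_t|+|u_j+b_t|\ge2u_j$. This proves the claim.

*Exact equality.* By the claim and compactness, $\Psi(t,u)\to u$ uniformly on $\mathcal U$. Fix $t$ with $\|\Psi(t,u)-u\|_\infty\le\delta$ on $\mathcal U$. By Lemmas 1 and 3, the map
$$u\mapsto\mathbf f+u-\Psi(t,u)$$
is continuous, and it sends $\mathcal U$ into itself. Brouwer's theorem gives a fixed point, at which $\Psi(t,u)=\mathbf f$. The corresponding population has the required bounds.

**(2).** Fix $s_1=s_0=1$. The vector of the $2^r$ relative widths is a function of $2(|B|+r)$ marginal moments.

The integrals of any $n$ integrable functions can be reproduced by a measure with at most $n$ atoms [Richter, 1957]. Hence the existence of a population with given moments and a given $\overline\mu^{(2)}$ is a first-order statement over the reals. By the Tarski–Seidenberg theorem, the function above is semialgebraic.

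A semialgebraic map does not increase dimension [Bochnak et al., 1998, Section 2.8]. The image of this map contains the admissible functions, which form a nonempty open subset of $\mathbb R^{2^r}$. Therefore $2(|B|+r)\ge2^r$. ∎

### B.4 Proof of Theorem 3

*Bounds.* Let $V_1,V_0$ be the standardized POs under the comonotonic coupling, so that each is a nondecreasing function of $U\sim\mathrm{Unif}(0,1)$. Let $\xi=\operatorname{sign}(U-1/2)$, and let $c_x$ be the value of $V_x$ at $U=1/2$. Put
$$e_x=\mathbb E[V_x\xi]=\mathbb E|V_x-c_x|>0 .$$
Then $\mathbb E[V_x\mid\xi]=e_x\xi$. Given $\xi$, the variables $V_1,V_0$ remain comonotonic and so have nonnegative covariance. Hence $\mathbb E[V_1V_0]\ge e_1e_0$.

We now drop the index $x$. The Cauchy–Schwarz inequality gives
$$1=\mathbb E[V(V-c)]\le\big(e\,\mathbb E[V^2|V-c|]\big)^{1/2}.$$
Since $e\ge|c|$, we also have $\operatorname{Var}|V-c|=1+c^2-e^2\le1$. Therefore
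$$\frac1e-e\le\operatorname{Cov}(V^2,|V-c|)\le\sqrt{\kappa-1}=\frac1a-a ,$$
so $e\ge a$. Thus $\mathbb E[V_1V_0]\ge a_1a_0$, which is the upper bound in (2). The lower bound in (2) is part of Eq. (1).

Applying the same argument to $(Y_1,-Y_0)$ gives a coupling with correlation at most $-a_1a_0$. Mixtures of the two couplings prove the inclusion in (1).

*Sharpness.* Let $V_1$ take the values $-a_1$ and $1/a_1$, and let $V_0$ take the values $-1/a_0$ and $a_0$, both with mean zero. Each has variance one and kurtosis $1+(1/a_x-a_x)^2=\kappa_x$.

The events $\{V_1=1/a_1\}$ and $\{V_0=-1/a_0\}$ have probability at most $1/2$, so they are disjoint under the comonotonic coupling. Hence $(V_1+a_1)(V_0-a_0)=0$ almost surely, and $\mathbb E[V_1V_0]=a_1a_0$. This attains the upper bound in (2) and the left endpoint in (1). Reflecting $V_0$ gives the right endpoint in (1).

Finally, Theorem 7(2) of Hashimoto et al. [2026] provides populations with the given variances and kurtoses whose $\overline\mu^{(2)}$ approaches $(s_1-s_0)^2$. Passing to their comonotonic couplings does not increase $\overline\mu^{(2)}$, so the lower bound in (2) is sharp as well. ∎
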